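\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem (informal)}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ot}{\widetilde O}
\newcommand{\TV}{\mathsf V}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\Ls}{\mathcal L}
\newcommand{\cl}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fit}{\textup{\textsc{Fit}}}
\newcommand{\Design}{\textup{\textsc{Design}}}
\newcommand{\GQ}{\textup{\textsc{GatedQ}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\AM}{AM}
\DeclareMathOperator{\GM}{GM}
\DeclareMathOperator{\HM}{HM}
\DeclareMathOperator{\tr}{tr}

\title{\bf Optimal Gap- and Variance-Dependent Regret\\ for Streaming $Q$-learning with Linear Architectures}
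\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zanette and Wainwright showed that $Q$-learning can explore a low-rank MDP without storing its experience, with regret $\Ot(H^2d^{3/2}\sqrt K)$. We give a streaming procedure whose regret adapts to the action gaps and the variance of the instance. With $A$ actions, smallest gap $\Delta$ and total variance $\TV$, the regret is $\TV dH\log(A)/\Delta$ up to logarithmic factors and an additive term $\Ot(dH^4)$. To our knowledge, earlier logarithmic bounds in terms of the smallest gap are at least quadratic in $d$ and require memory linear in $K$. The result follows from a bound that holds in every episode and for every distribution of gaps. We prove a matching lower bound, valid for algorithms with unlimited memory. The procedure stores $\Ot(d^2H+dH^2)$ numbers, and needs no knowledge of the gaps, the total variance or the effective dimension.
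\end{abstract}

\section{Introduction}

Much of the appeal of $Q$-learning is that it uses each transition once and then discards it. Most exploration methods for linear function approximation give this up, because they refit the entire history whenever the value function changes. Zanette and Wainwright~\cite{ZW} showed that this is avoidable. Consider a low-rank MDP with $d$ features, horizon $H$ and values in $[0,1]$. Over $K$ episodes, their algorithm has regret $\Ot(H^2d^{3/2}\sqrt K)$ and stores $\Ot(d^3H^2)$ numbers.

That guarantee adapts to the instance only through an effective dimension. It grows as $\sqrt K$ even when the best action is well separated from the others, or when the dynamics are deterministic. Sharp instance-dependent guarantees were left as an open direction in~\cite{ZW}. Methods that keep all their data can exploit gaps and low variance, but their bounds carry extra powers of $d$. This raises two questions. What is the optimal regret for a given level of gaps and variance? Can a streaming algorithm attain it?

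\subsection{Our contributions}

We answer both questions for finite action spaces, up to logarithmic factors and an additive term. Throughout, $\Ot$ hides powers of the logarithms of the problem parameters, including the number of actions $A$. Let $\omega(\Delta)$ be the largest suboptimality of a policy that only plays actions with gap below $\Delta$. Let $\TV\le2$ be the largest total variance of the optimal value along a trajectory.

\begin{informal}
A streaming $Q$-learning procedure with $\Ot(d^2H+dH^2)$ storage and $\Ot(d^2+AdH)$ computation per step has regret
\[
\Ot\Big(\inf_{\Delta}\Big\{K\min\{\Delta,\omega(\Delta)\}+\frac{\TV dH\log A}{\Delta}\Big\}+dH^4\Big).
\]
For $A\le2^d$, the first term is minimax optimal over every class of MDPs defined by upper bounds on $\omega$ and $\TV$.
\end{informal}

The regret is therefore polylogarithmic in $K$ under a gap condition, and of order $K^{1/(2+\alpha)}$ under a margin condition with exponent $\alpha$. In the worst case it is $\Ot(\sqrt{dHK}+dH^4)$. Since regret never exceeds $K$, this is always $\Ot(H^2\sqrt{dK})$, a factor $d$ below the bound of~\cite{ZW}.

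Our improvement concerns the exactly low-rank model. We do not recover the guarantee of~\cite{ZW} under a positive transfer error. Also, our cost per step exceeds their $O(Ad^2)$ when $H$ is much larger than $d$.

\subsection{Relation to past work}

All bounds below are rescaled to values in $[0,1]$. Following Jin et al.~\cite{Jin}, the papers~\cite{He23,VOQL} obtained the leading term $\Ot(d\sqrt{HK})$, which is optimal for exponentially many actions. Under a gap condition, He et al.~\cite{He21} proved the bound $\Ot(d^3H^3/\Delta)$; see~\cite{Const,ZZX} for later developments. Theorem~\ref{thm:lower} shows that a bound involving only $d$, $H$ and $\Delta$ cannot be smaller than $d^2H/\Delta$. Zhao et al.~\cite{Zhao} proved the variance-dependent bound $\Ot(d\sqrt{H\Var_K}+d^5H^3)$. These methods store all past transitions. They do allow adversarial initial states, whereas we follow~\cite{ZW} in drawing them from a fixed distribution. The realized variance $\Var_K$ can also be smaller than $K\TV$. Other space-saving variants appear in~\cite{John}.

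For tabular problems, Simchowitz and Jamieson~\cite{SJ} derived gap-dependent bounds by discarding errors smaller than the gap, an idea we also use. A conditional total variance similar to $\TV$ appears in~\cite{Chen}, and margin conditions appear in~\cite{Far}. Fresh samples give pointwise confidence intervals that save a factor of the dimension in finite-armed bandits~\cite{Chu}; see~\cite{Kayal} for reward-free learning with kernels. Experimental design for exploration is studied in~\cite{Ruan,WJ,QW}.

Several of our tools are borrowed. Policy replay and layer-by-layer fitting against fixed targets come from~\cite{ZW}. Our design routine adapts the multiplicative algorithm for optimal design~\cite{STT}, and its analysis by averaging~\cite{CCLY}, to a reward-weighted policy update~\cite{DH}. Our gate is a randomized form of action elimination~\cite{EMM}. We also use reference values~\cite{ZZJ}, monotone upper and lower estimates with variance weighting~\cite{He23,Zhao}, medians of independent fits~\cite{HS}, Gaussian perturbations~\cite{Osband}, a leave-one-out bound on leverage~\cite{FW}, and barycentric spanners~\cite{AK}.

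\section{Background and problem formulation}

\subsection{Finite-horizon Markov decision processes}

The state space is an arbitrary measurable space, and there are $A\ge2$ actions. An episode starts at $s_1\sim\rho$. At step $h\le H$, playing $a$ in state $s$ yields a reward $R_h\in[0,1]$ with mean $r_h(s,a)$, and a next state $s_{h+1}\sim P_h(\cdot\mid s,a)$. We write $Pf_{h+1}(s,a)=\E[f_{h+1}(s_{h+1})\mid s_h=s,a_h=a]$, and omit step indices when they are clear. The optimal values are $Q_h^\star$ and $V_h^\star$, normalized so that $V_h^\star\le1$. All value-like functions vanish at step $H+1$.

Policies may be randomized and history-dependent. If $\pi_\tau$ is played in episode $\tau$, then
\[
\Regret(K)=\sum_{\tau=1}^K\Sub(\pi_\tau),\qquad\text{where}\quad\Sub(\pi)=\E_\rho[V_1^\star-V_1^\pi].
\]

\subsection{Structural conditions}

We are given feature maps $\phi_h(s,a)\in\R^d$ with $\|\phi_h(s,a)\|_2\le1$.

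\begin{assumption}[Low rank]\label{asm}
There is a known $B\ge1$ such that $r_h$, and $Pf_{h+1}$ for every measurable $f_{h+1}$ with $\|f_{h+1}\|_\infty\le1$, have the form $\ip{\phi_h}{\theta}$ with $\|\theta\|_2\le B$.
\end{assumption}

The low-rank condition of~\cite{ZW} implies this with $B=2$, and the model of~\cite{Jin} has $B=\sqrt d$. We also fix a known $\varsigma\in[0,1]$ with $\Var(R_h\mid s,a)\le\varsigma\,r_h(s,a)$. The choice $\varsigma=1$ is always valid, and $\varsigma=0$ describes deterministic rewards.

\paragraph{Instance parameters.}
Let $\gap_h(s,a)=V^\star_h(s)-Q_h^\star(s,a)$. The \emph{gap profile} is
\[
\omega(\Delta)=\sup\{\Sub(\pi):\ \pi\text{ plays only actions with gap}<\Delta\}.
\]
With $v^\star_h(s,a)=\varsigma r_h(s,a)+\Var(V^\star_{h+1}(s_{h+1})\mid s,a)$, the \emph{total variance} is
\[
\TV=\sup_{h,s,a,\pi}\ \E_\pi\Big[\sum_{j=h}^Hv_j^\star(s_j,a_j)\ \Big|\ s_h=s,\ a_h=a\Big].
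\]
We always have $\TV\le2$. Indeed, for $f(x)=2x-x^2$, the variance of $V^\star_{h+1}$ equals $f(PV^\star_{h+1})-Pf(V^\star_{h+1})\le f(V_h^\star(s))-Pf(V^\star_{h+1})$, and these bounds telescope.

\section{Algorithms}

\subsection{Some intuition}

The scheme of~\cite{ZW} replays its past policies each time a determinant doubles, which happens $\Ot(dH)$ times. Its confidence intervals also hold at all states at once. In a gap-dependent bound, each of these features costs a factor of $d$. We avoid the first by finding an exploratory mixture in about $H\log A$ rounds. We avoid the second by letting intervals fail on a set of states that no policy is likely to reach.

Exploration must also be cheap. Eliminating the actions that are certainly suboptimal is not enough, since a surviving policy could lose a full confidence width at each of the $H$ steps. We therefore abandon exploration at random, at a rate proportional to the estimated gap divided by the local width. An episode then loses only a polylogarithmic number of widths.

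Given $K\ge4$ and $\delta\in(0,1)$, the algorithms use the parameters
\begin{gather*}
\ell=\lceil\log_2K\rceil,\qquad\eta=\ell^{-2},\qquad\xi=\frac1{100HK},\qquad T=\lceil H\log A\rceil,\\
J=80+\lceil\log_2(HK)\rceil,\qquad M=H^2TJ,\qquad b=8\big\lceil13\log(2000\,dAH^2K^2/\delta)\big\rceil .
\end{gather*}
We write $x_+=\max\{x,0\}$ and $\cl x=\min\{1,x_+\}$.

\subsection{The subroutines \Fit{} and \Design}

\paragraph{Gated policies.}
In each epoch, the main algorithm fixes a \emph{gate} $\gamma_h(s,a)\in[0,1]$ and a \emph{fallback} policy. A Markov \emph{proposal} $\pi$ is then executed as follows. At step $h$, draw $a\sim\pi_h(\cdot\mid s_h)$ and play it with probability $\gamma_h(s_h,a)$. Otherwise, follow the fallback from $s_h$ until the episode ends. Step $h$ is \emph{active} if the proposed actions were played at all of the steps $1,\dots,h$. Every episode in this paper is played in this way.

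\paragraph{Streaming regression.}
A regression at step $h$ has a positive weight function $\sigma^2(s,a)$ and a target $Y$. The target is either $R_h$, or $g(s_{h+1})$ for a function with $\|g\|_\infty\le4$. The routine \Fit{} with block size $n$ runs $b$ blocks of $n$ fresh episodes. Each block is divided equally among a given list of proposals. Several regressions may share one call.

In block $j$, summing over the episodes $i$ in which step $h$ is active, it computes
\[
\Lambda_j=\frac{I}{B^2}+\sum_i\frac{\phi_i\phi_i^\top}{\sigma_i^2},\qquad
\widehat\theta_j=\Lambda_j^{-1}\sum_i\frac{\phi_iY_i}{\sigma_i^2},\qquad
\zeta_j=\Lambda_j^{-1}\Big(\frac{g_0}{B}+\sum_i\frac{g_i\phi_i}{\sigma_i}\Big).
\]
Here $g_0\in\R^d$ and $g_i\in\R$ are independent standard Gaussians, so that $\zeta_j\sim N(0,\Lambda_j^{-1})$ given the data. The inverse is maintained by rank-one updates, and only $(\widehat\theta_j,\zeta_j)$ is kept after the block.

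At each pair $(s,a)$, let $\widehat f$ be the $(b/2)$-th smallest of the numbers $\ip{\phi_h}{\widehat\theta_j}$. Let $w$ be $140$ times the $(3b/4)$-th smallest of the numbers $|\ip{\phi_h}{\zeta_j}|$. The outputs are the functions
\[
f^\pm=\widehat f\pm(w+8\xi)\ \text{ clipped to }[-4,4],\qquad\text{and}\qquad\psi=\min\{1,w^2/\sigma^2\}.
\]

\paragraph{Algorithm 1: $\Design(\sigma^2,m)$.}
Let $\pi^1$ be uniform. For $t=1,\dots,T$, using the single proposal $\pi^t$:
\begin{enumerate}
\item \emph{Pilot.} Call \Fit{} for all steps at once, with target $0$, weights $\sigma_h^2$ and block size $m$. Keep the outputs $\psi_h^t$.
\item \emph{Evaluation.} For $h=H,\dots,1$, set $y^t_h=4$ and repeat the following $J$ times. Call \Fit{} at step $h$ with target $V^t_{h+1}$, weights $4y_h^t+64\xi$ and block size $Hm$, and replace $y_h^t$ by $(f^+)_+$. After these repetitions, set
\[
Q_h^t=\gamma_h\min\{4,\ \psi_h^t+\xi+y_h^t\},\qquad V_h^t(s)=\sum_a\pi_h^t(a\mid s)Q_h^t(s,a).
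\]
\item \emph{Update.} Set $\pi_h^{t+1}(a\mid s)=\pi_h^t(a\mid s)Q_h^t(s,a)/V_h^t(s)$, with no change if $V_h^t(s)=0$.
\end{enumerate}
Return the list $\Pi=(\pi^1,\dots,\pi^T)$.

\subsection{\GQ}

In epoch $k$, the algorithm holds upper and lower estimates $U^k_h,L_h^k$ of $Q^\star_h$, and an upper estimate $v_h^k$ of $v_h^\star$. On states we put $U_h^k(s)=\max_aU_h^k(s,a)$, and likewise for $L^k_h$. The \emph{width} is $W^k=(U^k-L^k)_+$, on states and on pairs. The fallback is greedy for $L^k$. With the convention $0/0=0$, the gate is
\begin{equation}\label{eq:gate}
\gamma_h^k=\prod_{i\le k}(\chi_h^i)^\eta,\qquad\text{where}\quad
\chi_h^i(s,a)=\frac{\cl{U_h^i(s,a)-L_h^i(s)}}{\cl{U_h^i(s)-L_h^i(s)}} .
\end{equation}

\paragraph{Algorithm 2: \GQ.}
Set $U^1=v^1=2$ and $L^1=0$. For $k=1,2,\dots$, stopping as soon as $K$ episodes have been played:
\begin{enumerate}
\item Set $m=2^k$ and $\bar v^k=128(v^k+HW^k+H\xi)$. Compute $\Pi=\Design(\bar v^k/M,\,m)$.
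\item \emph{Reference fit.} Call \Fit{} for all steps at once, with proposals $\Pi$, weights $\bar v_h^k$ and block size $Mm$. Use the targets $R_h$, $U^k_{h+1}$ and $(U^k_{h+1})^2$. Denote the outputs at step $h$ by $f_1^\pm,f_2^\pm,f_3^\pm$.
\item \emph{Corrections.} For $h=H,\dots,1$, call \Fit{} at step $h$ with proposals $\Pi$, weights $\bar v_h^k/H$ and block size $Mm/H$. Use the targets $U^{k+1}_{h+1}-U^k_{h+1}$ and $L^{k+1}_{h+1}-U^k_{h+1}$, with outputs $f_4^\pm,f_5^\pm$. Set
\begin{align*}
U_h^{k+1}&=\min\{U_h^k,\ (f_1^++f_2^++f_4^+)_+\},\\
L_h^{k+1}&=\max\{L_h^k,\ \min\{1,f_1^-+f_2^-+f_5^-\}\},\\
v_h^{k+1}&=\varsigma(f_1^+)_++2\big(f_3^+-(f_2^-)_+^2\big)_++8W_h^k .
\end{align*}
\end{enumerate}
We always have $U^k\in[0,2]$ and $L^k\in[0,1]$. Epoch $k$ takes a deterministic number of episodes between $bM2^k$ and $4bM2^k$. We call it \emph{completed} if it ends within $K$ episodes, in which case $k\le\ell$.

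\section{Main results}

\subsection{Effective dimension}

As in~\cite{ZW}, dimension is measured by an information gain, here taken at a finer scale:
\[
\widetilde d_h=\sup_\pi\log\det\Big(I+\frac{B^2K}{\xi}\,\E_\pi[\phi_h\phi_h^\top]\Big),\qquad D=1+\sum_{h=1}^H\widetilde d_h .
\]
Thus $D\le1+dH\log(1+100B^2HK^2)$. The letters $c,C,C'$ denote positive universal constants whose values may change from line to line.

\subsection{Guarantees for \GQ}

\begin{theorem}[Performance of \GQ]\label{thm:main}
Under Assumption~\ref{asm}, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For every episode $\tau\le K$ and every $\Delta\in(0,1]$,
\begin{equation}\label{eq:episode}
\Sub(\pi_\tau)\le\min\{\Delta,\omega(\Delta)\}+\frac{CbD}{\tau}\Big(\frac{\ell^6\TV}{\Delta}+\ell^3M\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:regret}
\Regret(K)\le\inf_{\Delta\in(0,1]}\Big\{K\min\{\Delta,\omega(\Delta)\}+\frac{C\ell^7b\,\TV D}{\Delta}\Big\}+C\ell^4bMD .
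\end{equation}
\item[(b)] The algorithm stores $O(d^2H+bdH(T+\ell))$ numbers, and uses $O(d^2+Abd(T+\ell))$ operations per step.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\paragraph{Some comments.}
The last term of~\eqref{eq:regret} is $\Ot(H^3D)=\Ot(dH^4)$. The first term specializes as follows.
\begin{itemize}
\item If every nonzero gap is at least $\Delta$, then $\omega(\Delta)=0$ and it is $\Ot(\TV D/\Delta)$.
\item Suppose that every policy plays, in expectation, $O(\Delta^\alpha)$ actions per episode with gap in $(0,\Delta)$. Then $\omega(\Delta)=O(\Delta^{1+\alpha})$ and it is $\Ot\big((\TV D)^{\frac{1+\alpha}{2+\alpha}}K^{\frac1{2+\alpha}}\big)$.
\item With no condition on the gaps, it is $\Ot(\sqrt{\TV DK})$. It vanishes for deterministic systems when $\varsigma=0$.
\end{itemize}
Unlike the bound of~\cite{ZW}, inequality~\eqref{eq:regret} has no explicit polynomial factor of the ambient dimension. The next result shows that its first term is sharp.

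\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge6$, $H\ge3$, $A\ge2$, $v,p\in(0,1]$ and $0<\Delta\le\sqrt v/32$. For every algorithm and every $K$, there is an MDP satisfying Assumption~\ref{asm} with $B=\sqrt d$, $\varsigma=0$ and $\TV\le v$, in which every nonzero gap is at least $\Delta$ and $\sup_x\omega(x)\le16p\Delta$, such that
\[
\E[\Regret(K)]\ge c\min\Big\{Kp\Delta,\ \frac{v\,dH\min\{\log A,d\}}{\Delta}\Big\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. To compare the two theorems, let $A\le2^d$, fix a nondecreasing function $\bar\omega\ge0$, and consider the MDPs with $\omega\le\bar\omega$ and $\TV\le v$. Put $F_1(\Delta)=K\min\{\Delta,\bar\omega(\Delta)\}$ and $F_2(\Delta)=vdH\log(A)/\Delta$. Taking $p=\min\{1,\bar\omega(\Delta)/(16\Delta)\}$ gives the lower bound $c\min\{F_1(\Delta),F_2(\Delta)\}$ for this class.

Now start at $\Delta=\sqrt v/32$ and halve $\Delta$ until $F_1\le F_2$. If no halving is needed, then $\inf(F_1+F_2)\le64dH\log A$. Otherwise $\inf(F_1+F_2)\le4\min\{F_1(2\Delta),F_2(2\Delta)\}$. Hence~\eqref{eq:regret} is optimal for all these classes at once, up to its additive term and factors polylogarithmic in $(B,d,H,K,1/\delta)$.

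\subsection{Guarantees for \Design}

A set $\N_h$ of states is \emph{negligible at step $h$} if $P_{h-1}(\N_h\mid s,a)\le\xi$ for all $(s,a)$. For $h=1$, we require $\rho(\N_1)\le\xi$ instead. Given such sets, we call their members \emph{bad}. All other states, and the pairs formed from them, are \emph{good}.

For functions $f_h\ge0$ on pairs, define the \emph{gated value} $\G^k[f]$ to be zero at bad states. At good states, let
\[
\G_h^k[f](s,a)=\min\{1,\ f_h(s,a)+P\G^k_{h+1}[f](s,a)\},\qquad
\G_h^k[f](s)=\max_a\gamma_h^k(s,a)\,\G_h^k[f](s,a).
\]
Finally, let $e_h^k=\sum_{j=1}^5(f_j^+-f_j^-)\in[0,40]$ be the total length of the five intervals of epoch $k$ at step $h$.

\begin{theorem}[Performance of \Design]\label{thm:design}
With probability at least $1-\delta$, there are negligible sets $\N_h$ with the following property. For each completed epoch $k$, there are functions $\bar\psi^k_h\ge0$ such that
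\[
\text{\rm(a)}\quad e^k\le C\Big(\sqrt{\bar v^k\bar\psi^k/M}+\bar\psi^k\Big)\ \text{ at good pairs},\qquad\quad
\text{\rm(b)}\quad\E_\rho\,\G_1^k[\bar\psi^k]\le CD2^{-k}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:design}. The theorem controls \emph{squared} interval lengths under every gated policy, and this is what makes rates faster than $\sqrt K$ possible.

\section{Discussion}

We have shown that discarding the data costs only logarithmic factors in the leading term of the regret, at any level of gaps and variance.

\paragraph{On policy replay.}
The policies in $\Pi$ are found with small blocks and then replayed with large ones. The regret does not pay for the length of the list in its leading term, because the precision of a regression is a concave function of its Gram matrix.

\paragraph{On the gate.}
The exponent $\eta$ in~\eqref{eq:gate} balances two needs. It is large enough to make every gated policy nearly optimal. It is small enough that the trajectories which determine the widths remain covered. This balance is the source of most of the powers of $\ell$, which we have not tried to optimize.

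\paragraph{Future directions.}
Our weights and gates rely on pointwise intervals, and a bound on the transfer error of~\cite{ZW} does not provide these. Extending Theorem~\ref{thm:main} to that setting remains open. So do the optimal power of $H$ in the additive term, and optimality for individual instances in the local minimax sense.

\appendix

\section{Proofs for the subroutines}\label{app:design}

\paragraph{Notation.}
We write $\AM$, $\GM$ and $\HM$ for the arithmetic, geometric and harmonic means over $t=1,\dots,T$. In epoch $k$, we define $\bar\psi_h^k=\HM(\psi_h^t+\xi)\ge\xi$.

\subsection{Main argument}

The first lemma contains all of the probabilistic reasoning behind the upper bounds.

\begin{lemma}[Regression]\label{lem:fit}
With probability at least $1-\delta$, there are negligible sets $\N_h$ such that every regression in a completed epoch has the following properties at its step $h$.
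\begin{enumerate}
\item[(a)] Let $\widetilde Y$ be the target $Y$ or, if $Y=g(s_{h+1})$, the result of changing $g$ on $\N_{h+1}$ to any values in $[-4,4]$. If $\Var(\widetilde Y\mid s,a)+64\xi\le\sigma^2(s,a)$ at all good pairs, then $f^-\le\E[\widetilde Y\mid s,a]\le f^+$ at all good pairs.
\item[(b)] Suppose there is a single proposal, and let $\mu_h$ be the law of $(s_h,a_h)$ restricted to the event that step $h$ is active. Then $\mu_h(\psi):=\int\psi\,d\mu_h\le C\widetilde d_h/n$.
\item[(c)] In the reference fit and the corrections of epoch $k$, we have $\min\{1,Mw^2/\bar v^k\}\le3200\,\bar\psi^k$ at good pairs.
\end{enumerate}
\end{lemma}

\begin{lemma}[Capped geometric means]\label{lem:gm}
If $x_t>0$ and $y_t\in[0,4]$ for all $t$, then
\[
\GM(\min\{4,x_t+y_t\})\ge\min\{1,\ \tfrac14\HM(x_t)+\GM(y_t)\}.
\]
\end{lemma}

We prove Theorem~\ref{thm:design} on the event of Lemma~\ref{lem:fit}, and drop the index $k$.

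\paragraph{Step 1: Interval lengths.}
Take any $z>0$ and put $\psi'=\min\{1,w^2/z\}$. Then
\begin{equation}\label{eq:length}
f^+-f^-\le\min\{8,2w+16\xi\}\le2\sqrt{z\psi'}+8\psi'+16\xi .
\end{equation}
Part (a) of the theorem follows by taking $z=\bar v/M$, and using Lemma~\ref{lem:fit}(c) and $\bar\psi\ge\xi$.

\paragraph{Step 2: Each proposal has a small value.}
For the analysis, set $\gamma_h=0$ and $V_h^t=0$ at bad states. Fix $t$, and let $\widetilde\mu_h\le\mu_h$ be the active law of $\pi^t$ under this modified gate. It is carried by good pairs. Define
\[
u_h=\widetilde\mu_h(\min\{4,\psi_h^t+\xi+y_h^t\}),\quad\text{so that}\quad u_1=\E_\rho V_1^t\quad\text{and}\quad u_{h+1}=\widetilde\mu_h(PV^t_{h+1}).
\]
Let $y^{(0)}=4,y^{(1)},\dots,y^{(J)}=y^t_h$ be the iterates at step $h$. The conditional variance of $V^t_{h+1}$ is at most $4PV^t_{h+1}$. Hence Lemma~\ref{lem:fit}(a) and induction on $j$ give $0\le y^{(j)}-PV^t_{h+1}\le f^+-f^-$ at good pairs, for each $j\ge1$.

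Put $x_j=\widetilde\mu_h(y^{(j)})-u_{h+1}\in[0,4]$. Apply~\eqref{eq:length} with $z=4y^{(j-1)}+64\xi$, then Cauchy--Schwarz and Lemma~\ref{lem:fit}(b). This gives
\[
x_j\le C\Bigg(\sqrt{\frac{(u_{h+1}+x_{j-1}+\xi)\widetilde d_h}{Hm}}+\frac{\widetilde d_h}{m}+\xi\Bigg)
\le\frac{u_{h+1}+x_{j-1}}{2H}+C'\Big(\frac{\widetilde d_h}m+\xi\Big).
\]
Since $2^{-J}\le\xi$, we get $x_J\le u_{h+1}/H+C(\widetilde d_h/m+\xi)$. Lemma~\ref{lem:fit}(b) for the pilot then gives $u_h\le(1+1/H)u_{h+1}+C(\widetilde d_h/m+\xi)$. As $H\xi\le1/m$, we conclude that
\begin{equation}\label{eq:onpolicy}
\E_\rho V_1^t\le CD/m\qquad\text{for every }t.
\end{equation}

\paragraph{Step 3: The proposals cover all gated policies.}
Let $\bar V_h=\GM(V_h^t)$. Take a good pair with $\gamma_h(s,a)>0$, so that every $Q_h^t(s,a)$ and $V_h^t(s)$ is positive. The update rule gives
\[
1\ge\pi_h^{T+1}(a\mid s)=\frac1A\prod_{t=1}^T\frac{Q_h^t(s,a)}{V_h^t(s)}.
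\]
By H\"older's inequality, $\GM(y_h^t)\ge\GM(PV_{h+1}^t)\ge P\bar V_{h+1}$. Lemma~\ref{lem:gm} therefore yields
\[
A^{1/T}\bar V_h(s)\ge\GM(Q_h^t(s,a))\ge\gamma_h(s,a)\min\{1,\ \tfrac14\bar\psi_h(s,a)+P\bar V_{h+1}(s,a)\}.
\]
This also holds trivially when $\gamma_h(s,a)=0$. Backward induction gives $\G_h[\bar\psi](s)\le4A^{(H-h+1)/T}\bar V_h(s)$. Finally, $A^{H/T}\le3$ and $\bar V_1\le\AM(V_1^t)$, so part (b) follows from~\eqref{eq:onpolicy}.\qed

\subsection{Proof of Lemma~\ref{lem:fit}}

Condition on the past at the start of a call. Its blocks are then i.i.d. Fix a pair with feature $\phi$. For one block, write $u=\|\phi\|_{\Lambda^{-1}}$ and $\widehat u=|\ip\phi\zeta|$. Then $\widehat u=u|g|$, where $g$ is a standard Gaussian independent of the data. We use $\Pr(|g|\ge0.1)\ge0.92$ and $\Pr(|g|\le2)\ge0.95$.

We call an event \emph{likely} if it has conditional probability at least $1-\exp(-b/100)$. By Hoeffding's inequality, if each block has some property with probability at least $q$, then it is likely that at least $(q-0.075)b$ blocks have it.

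\paragraph{Validity at a fixed pair.}
Call the regression \emph{admissible} if the states at which $\Var(Y\mid s,a)>\sigma^2(s,a)$ for some $a$ form a negligible set. This property is determined by the past. If it holds, then a block avoids that set at step $h$ with probability at least $1-n\xi\ge0.99$.

Condition on the active pairs of such a block. Its targets are then independent, with means $\ip{\phi_i}\theta$ for some $\|\theta\|_2\le4B$. The bias of $\ip\phi{\widehat\theta}$ has magnitude $B^{-2}|\phi^\top\Lambda^{-1}\theta|\le4u$. Its variance is at most $\sum_i(\phi^\top\Lambda^{-1}\phi_i)^2/\sigma_i^2\le u^2$. By Chebyshev's inequality, each block therefore satisfies
\[
|\ip\phi{\widehat\theta-\theta}|\le14u\le140\,\widehat u
\]
with probability at least $1-0.01-0.01-0.08=0.9$. It is likely that more than $3b/4$ blocks do so. At least $3b/4$ blocks have $140\widehat u\le w$, so more than half of the estimates are then within $w$ of $\ip\phi\theta$. Thus, for an admissible regression, it is likely that
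\begin{equation}\label{eq:p1}
|\widehat f-\E[Y\mid s,a]|\le w .
\end{equation}

\paragraph{Replay at a fixed pair.}
If $\phi=0$, then $w=0$ and (c) is trivial, so assume $\phi\ne0$. Let $z_t$ be a median of the law of $1/u^2$ for a block of the $t$-th pilot, and let $w_t$ be the function $w$ of that pilot. A pilot block has $\widehat u^2\ge1/(100z_t)$ with probability at least $0.46$. It is likely that more than $b/4$ blocks do, in which case
\begin{equation}\label{eq:p2}
w_t^2\ge140^2/(100z_t).
\end{equation}

A block of the reference fit or of a correction has $Nm$ episodes and weights $N\bar v/M$, with $N\in\{M,M/H\}$. Its matrix $\Lambda$ is thus the average of $N$ independent matrices. For each $t$, exactly $N/T\ge80$ of them are distributed as in the $t$-th pilot. The quantity $1/u^2=\min\{x^\top\Lambda x:\ip x\phi=1\}$ is concave in $\Lambda$. Therefore
\[
1/u^2\ge\frac1N\sum_{i=1}^N\epsilon_iz_{t(i)},
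\]
where the $\epsilon_i$ are independent Bernoulli variables with means at least $1/2$. With $z=\AM(z_t)$, the right side has mean at least $z/2$ and variance at most $Tz^2/(4N)$. So it is at least $z/4$ with probability at least $1-4T/N\ge0.95$. Hence $\widehat u^2\le16/z$ with probability at least $0.9$, and it is likely that
\begin{equation}\label{eq:p3}
w^2\le16\cdot140^2/z .
\end{equation}
Together, \eqref{eq:p2} and~\eqref{eq:p3} give $w^2\le1600\HM(w_t^2)$. Since $1/\min\{1,x\}\le1+1/x$, we have $\min\{1,\HM(x_t)\}\le2\HM(\min\{1,x_t\})$. Taking $x_t=Mw_t^2/\bar v$ gives the inequality in (c) at this pair.

\paragraph{The bad sets.}
Let $\N_h$ be the set of states at which, for some action and some regression at step $h$, an applicable statement among~\eqref{eq:p1}--\eqref{eq:p3} fails. Here~\eqref{eq:p1} applies to admissible regressions only. There are at most $3K$ regressions per step. So each fixed state is bad with probability at most $\delta'=9AK\exp(-b/100)$.

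For $h\ge2$, choose pairs $x_1,\dots,x_{d'}$ whose features form a basis of the span of the features at step $h-1$, with determinant at least half of the supremum in absolute value. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Assumption~\ref{asm} then gives
\[
\sup_{s,a}P_{h-1}(\N_h\mid s,a)\le2\sum_{j\le d'}P_{h-1}(\N_h\mid x_j).
\]
By Fubini's theorem, the right side has mean at most $2d\delta'$, and $\rho(\N_1)$ has mean at most $\delta'$. By Markov's inequality, all the sets $\N_h$ are negligible except with probability $2dH\delta'/\xi\le0.9\delta$.

This proves (c). For (a), the variables $Y$ and $\widetilde Y$ differ with conditional probability at most $\xi$. Their means thus differ by at most $8\xi$, and $\Var Y\le\E(Y-\E\widetilde Y)^2\le\Var\widetilde Y+64\xi$. The hypothesis of (a) therefore makes the regression admissible, and~\eqref{eq:p1} gives the conclusion.

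\paragraph{Proof of (b).}
Let $\varphi_i=\phi_i/\sigma_i$ for active samples, and $\varphi_i=0$ otherwise. Add an independent copy $\varphi_{n+1}$, and put $\Lambda'=\Lambda+\varphi_{n+1}\varphi_{n+1}^\top$. Jensen's inequality over $g$, the Sherman--Morrison formula and exchangeability give
\[
\E\,\mu_h(\min\{1,\widehat u^2/\sigma^2\})\le2\,\E\|\varphi_{n+1}\|^2_{\Lambda'^{-1}}=\frac{2}{n+1}\,\E\tr\big(I-(B^2\Lambda')^{-1}\big).
\]
Since $1-1/x\le\log x$ and $\log\det$ is concave, this is at most
\[
\frac2{n+1}\log\det\big(I+(n+1)B^2\E\varphi\varphi^\top\big)\le\frac2n\log\det\big(I+nB^2\E\varphi\varphi^\top\big)\le\frac{2\widetilde d_h}n.
\]
The last step uses $n/\sigma^2\le K/\xi$, which holds in completed epochs.

By Markov's inequality, a block satisfies $\mu_h(\min\{1,\widehat u^2/\sigma^2\})\le40\widetilde d_h/n$ with probability at least $0.95$. It is likely that the set $\mathcal J$ of such blocks has size at least $7b/8$. At every pair, more than $b/4$ blocks have $140\widehat u\ge w$, and at least $b/8$ of these lie in $\mathcal J$. Hence
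\[
\psi\le\frac{8\cdot140^2}b\sum_{j\in\mathcal J}\min\{1,\widehat u_j^2/\sigma^2\},
\]
and integrating gives (b). A union bound over the regressions costs $3HK\exp(-b/100)\le0.1\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:gm}}

Let $q_t=\min\{4,x_t+y_t\}\ge y_t$ and $q=\GM(q_t)$. We may assume $q<1$. Let $\epsilon_t$ be the indicator of $q_t<4$. The inequality $\GM(y_t/q_t)\le\AM(y_t/q_t)$, followed by Cauchy--Schwarz, gives
\[
q-\GM(y_t)\ge q\AM(\epsilon_tx_t/q_t)\ge q\HM(x_t)\big(\AM(\epsilon_tq_t^{-1/2})\big)^2 .
\]
Moreover, $\AM(\epsilon_tq_t^{-1/2})\ge\AM(q_t^{-1/2})-\frac12\ge q^{-1/2}-\frac12\ge\frac12q^{-1/2}$. The claim follows.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Notation.}
We work on the event of Lemma~\ref{lem:fit}, where Theorem~\ref{thm:design} also holds. The rest of the argument is deterministic. At bad states we redefine $U_h^k(s)=L_h^k(s)=V_h^\star(s)$, as Lemma~\ref{lem:fit}(a) permits. All statements about pairs refer to good pairs. We write
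\[
E^k=\G^k[e^k]\qquad\text{and}\qquad\Psi^k=\G^k[\bar\psi^k],
\]
and set $E^j=\Psi^j=1$ at steps $h\le H$ for $j\in\{-1,0\}$. A \emph{$k$-majorant} is a family $(Z_h)_{h\le H}$ of functions on states and pairs, with values in $[1/K,2]$, such that
\[
Z_h(s)\ge\gamma_h^k(s,a)Z_h(s,a)\qquad\text{and}\qquad Z_h(s,a)\ge PZ_{h+1}(s,a).
\]

\subsection{Main argument}

We use four lemmas, in which $k$ denotes any completed epoch. The first shows that the estimates are valid.

\begin{lemma}[Brackets]\label{lem:bracket}
On pairs, for all $i\le j\le k+1$:
\begin{enumerate}
\item[(a)] $U^j\ge\min\{2,r+PU^j\}$, $\ L^j\le r+PL^j$, $\ L^j\le Q^\star\le U^j$, and $v^j\ge v^\star$;
\item[(b)] $P\cl{U^i-L^j}\le\cl{U^i-L^j}$;
\item[(c)] $U^{k+1}\le r+PU^{k+1}+e^k$, $\ L^{k+1}\ge r+PL^{k+1}-e^k$, and $v^{k+1}\le4v^\star+24W^k+8e^k$.
\end{enumerate}
\end{lemma}

The second shows that accuracy under gated policies is enough to control the widths.

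\begin{lemma}[Widths]\label{lem:width}
On states and pairs, $W^{k+1}\le16E^k+1/K$.
\end{lemma}

The third splits the error into a uniformly small part and a part whose mean is of order $2^{-k}$.

\begin{lemma}[Error splitting]\label{lem:split}
For each $\beta>0$, there is a $k$-majorant $Z\le1$ such that $E^k\le\beta+Z$ on states and pairs, and
\[
\E_\rho Z_1\le C\Big(1+\frac{\TV}{\beta M}\Big)D2^{-k}.
\]
\end{lemma}

The last shows that the uniformly small part matters only through actions with small gaps.

\begin{lemma}[Gated policies]\label{lem:gated}
Let $\Delta\in(0,1]$ and $\beta=\Delta/(400\ell^3)$, and let $Z$ be as in Lemma~\ref{lem:split}. Then every gated policy of epoch $k+1$ has suboptimality at most $\min\{\Delta,\omega(\Delta)\}+C\ell^3\E_\rho Z_1$.
\end{lemma}

If episode $\tau$ lies in epoch $k+1$, then $\tau\le16bM2^k$. For $k\ge1$, Lemmas~\ref{lem:split} and~\ref{lem:gated} then give~\eqref{eq:episode}. In the first epoch, \eqref{eq:episode} follows from $\Sub\le1$. Summing over $\tau$, with $\sum_{\tau\le K}1/\tau\le2\ell$, gives~\eqref{eq:regret}.

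For part (b), each finished regression is described by $2b$ vectors. At each step $h$, we keep five regressions from every past epoch. We also keep two from every round of the current call to \Design{} (the pilot and the last evaluation), and $O(1)$ temporary ones. The current block needs at most $H$ matrices. Every gate, proposal, weight and target at a given state is computed from the $O(T+\ell)$ stored regressions of that step, evaluated at the $A$ actions. A rank-one update costs $O(d^2)$.\qed

\subsection{Proof of Lemma~\ref{lem:bracket}}

The first two inequalities in (a) imply $L^j\le Q^\star\le U^j$ by backward induction. They also imply (b). Indeed, if $U^i(s,a)=2$, then $\cl{U^i-L^j}(s,a)=1$. Otherwise $U^i-L^j\ge P(U^i-L^j)\ge P\cl{U^i-L^j}$ at this pair, and the last quantity is at most $1$.

Part (a) is clear for $j=1$. Assume it for all $j\le k$. By (b) and $W^k\le2$,
\begin{equation}\label{eq:w2}
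P(W^k_{h+1})^2\le4P\cl{W^k_{h+1}}\le4W_h^k .
\end{equation}
Write $\Var$ for conditional variance at a pair. Since $0\le U^k-V^\star\le W^k$, it follows that
\begin{equation}\label{eq:vars}
\Var U^k\le2\Var V^\star+8W^k\qquad\text{and}\qquad\Var V^\star\le2\Var U^k+8W^k.
\end{equation}
Squaring is $4$-Lipschitz on $[0,2]$, so $\Var((U^k)^2)\le16\Var U^k\le32v^k+128W^k$. Also $\Var R_h\le v^k$. By the choice of $\bar v^k$, Lemma~\ref{lem:fit}(a) shows that the three reference intervals contain $r$, $PU^k$ and $P(U^k)^2$. Consequently,
\[
\Var U^k\le f_3^+-(f_2^-)_+^2\le\Var U^k+(f_3^+-f_3^-)+4(f_2^+-f_2^-).
\]
Combined with~\eqref{eq:vars}, this gives $v^\star\le v^{k+1}\le4v^\star+24W^k+8e^k$.

Now proceed backward in $h$. Suppose that $L^k\le L^{k+1}\le V^\star\le U^{k+1}\le U^k$ on states at step $h+1$. Both correction targets are then bounded in magnitude by $W^k_{h+1}$. By~\eqref{eq:w2}, their variances are at most $4W_h^k\le\bar v_h^k/H-64\xi$, so Lemma~\ref{lem:fit}(a) applies again. Thus
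\[
0\le f_1^++f_2^++f_4^+-(r+PU^{k+1})\le e^k,\qquad0\le r+PL^{k+1}-(f_1^-+f_2^-+f_5^-)\le e^k .
\]
As $r+PU^{k+1}\ge0$ and $r+PL^{k+1}\le Q^\star\le1$, the clipping at $0$ and $1$ in the update has no effect. This proves (c) at step $h$. Part (a) for $j=k+1$ at step $h$ follows from the display, from (a) for $j=k$, and from $U^{k+1}\le U^k$ and $L^{k+1}\ge L^k$.\qed

\subsection{Proof of Lemma~\ref{lem:width}}\label{app:width}

Write $U,L,W$ for $U^{k+1},L^{k+1},W^{k+1}$, and let $\kappa=k\eta\le1/\ell$. Put $X^i=\cl{U^i-L}\ge\cl W\ge W/2$ and $X=(X^1,\dots,X^k)$. For $0\le y\le2\min_ix_i$, define
\[
F(y;x)=y\prod_{i=1}^k(y/x_i)^\eta,\qquad\text{with }F(0;x)=0 .
\]
This function increases in $y$ with slope at most $(1+\kappa)2^\kappa\le4$, and decreases in each $x_i$. We need three further facts.

First, H\"older's inequality applied to $y=F^{1/(1+\kappa)}\prod_ix_i^{\eta/(1+\kappa)}$ gives, for functions of the next state,
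\begin{equation}\label{eq:F1}
F(Py;Px)\le PF(y;x).
\end{equation}
Second, if all $x_i\le1$, then $F\ge y^{1+\kappa}$. Since $K^\kappa\le2$, this gives
\begin{equation}\label{eq:F2}
y\le2F(y;x)+1/K.
\end{equation}
Third, for $l<u'\le u$, the ratio $\cl{u'-l}/\cl{u-l}=\min\{1,\max\{u'-l,\frac{u'-l}{u-l}\}\}$ is nonincreasing in $l$. Because $L\ge L^i$, we obtain
\begin{equation}\label{eq:F3}
\cl{U^i(s,a)-L(s)}\le\chi^i(s,a)X^i(s).
\end{equation}

Let $\Phi=F(W;X)\le4$, on states and pairs. Lemma~\ref{lem:bracket} gives $W\le PW+2e^k$ and $X^i\ge PX^i$ on pairs. By the slope bound, monotonicity and~\eqref{eq:F1},
\begin{equation}\label{eq:phi}
\Phi_h(s,a)\le\min\{4,\ P\Phi_{h+1}(s,a)+8e_h^k(s,a)\}.
\end{equation}

Next take a good state with $W(s)>0$, and let $a$ be greedy for $U$. Put $x_i'=\cl{U^i(s,a)-L(s)}>0$. Then~\eqref{eq:F3} gives
\[
\Phi(s)\le\gamma^k(s,a)\,F\big(U(s,a)-L(s);\,x'\big).
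\]
Now lower $l$ from $L(s)$ to $L(s,a)$. This increases $U(s,a)-l$. Since $U\le U^i$, it does not decrease any of the ratios
\[
\frac{U(s,a)-l}{\cl{U^i(s,a)-l}}=\max\Big\{U(s,a)-l,\ \frac{U(s,a)-l}{U^i(s,a)-l}\Big\}.
\]
Hence $\Phi(s)\le\gamma^k(s,a)\Phi(s,a)$. At all other states, $\Phi=0$. Together with~\eqref{eq:phi}, backward induction gives $\Phi\le8E^k$. The lemma now follows from~\eqref{eq:F2}.\qed

\subsection{Proof of Lemma~\ref{lem:split}}

Backward induction gives the following properties, on states and pairs.
\begin{enumerate}
\item[(i)] $\G^k$ is monotone and subadditive, and $\G^k[\lambda f]\le\lambda\G^k[f]$ for $\lambda\ge1$.
\item[(ii)] $\G^k[\alpha v^\star]\le\alpha\TV$ and $\G^k[\alpha/H]\le\alpha$ for $\alpha>0$.
\item[(iii)] $\G^k[\alpha E^j/H]\le\alpha E^j$ for $j\le k$ and $\alpha>0$.
\end{enumerate}
For (iii), one proves the bound $\alpha\frac{H-h+1}HE_h^j$ at step $h$. This uses $PE^j_{h+1}\le E_h^j$ on pairs, and $\gamma^k(s,a)E^j(s,a)\le E^j(s)$, which holds because the gates decrease with the epoch.

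We have $e^{k-1}\le40E^{k-1}$ on pairs. Lemmas~\ref{lem:bracket}(c) and~\ref{lem:width} then give
\[
\bar v^k\le Cv^\star+CH(E^{k-1}+E^{k-2}+1/K).
\]
For $k\le2$, this uses the convention $E^0=E^{-1}=1$. Insert this bound into Theorem~\ref{thm:design}(a), and use $M\ge H^2$ and the arithmetic--geometric mean inequality. For every $\alpha>0$, we get
\[
e^k\le\alpha v^\star+\frac{E^{k-1}+E^{k-2}+1/K}{16H}+\lambda\bar\psi^k,\qquad\text{where}\quad\lambda=C\Big(1+\frac1{\alpha M}\Big)\ge1 .
\]
Applying $\G^k$ and (i)--(iii) yields
\[
E^k\le\alpha\TV+\tfrac1{16}(E^{k-1}+E^{k-2}+1/K)+\lambda\Psi^k .
\]

Define $S^k=\sum_{j=-1}^k3^{j-k}\Psi^j$. Then $S^k=\Psi^k+S^{k-1}/3$ and $S^{k-2}\le3S^{k-1}$. Induction on $k$ therefore gives $E^k\le2\alpha\TV+2/K+\lambda S^k$.

Take $\alpha=\beta/(2\TV)$, or $\alpha=1$ if $\TV=0$, and set $Z=\min\{1,2/K+\lambda S^k\}$. Since $E^k\le1$, we have $E^k\le\beta+Z$. The two inequalities defining a $k$-majorant hold for constants and for each $\Psi^j$ with $j\le k$. They are preserved by nonnegative combinations and by truncation at $1$, so $Z$ is a $k$-majorant. Finally, Theorem~\ref{thm:design}(b) gives $\E_\rho S_1^k\le CD2^{-k}$, and $1/K\le2^{-k}$.\qed

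\subsection{Proof of Lemma~\ref{lem:gated}}

We keep the notation of Appendix~\ref{app:width}, and write $\gamma=\gamma^{k+1}\le\gamma^k$, $E=E^k$ and $e=e^k$.

Modify the gated policy so that it acts optimally from its first bad state onward. This changes its value by at most $H\xi\le\E_\rho Z_1$, so it suffices to treat the modified policy. Let $V$ be its value before it switches to the fallback, and $V^L$ its value afterward. Both equal $V^\star$ at bad states, and $V^L\ge L$ by Lemma~\ref{lem:bracket}(a). At a good state, $V(s)$ is an average over proposed actions $a$ of
\begin{equation}\label{eq:mix}
(1-\gamma(s,a))\,V^L(s)+\gamma(s,a)\,(r+PV)(s,a).
\end{equation}

For a $k$-majorant $Z$, put $\widehat Z=Z^{1-1/\ell}$, so that $Z/2\le\widehat Z\le2Z$. By Jensen's inequality and the concavity of $x\mapsto x^{1/\ell}$, at every pair
\begin{equation}\label{eq:kill}
\gamma P\widehat Z_{h+1}\le\gamma^{1/\ell}\widehat Z_h(s)\le\Big(1-\frac{1-\gamma}\ell\Big)\widehat Z_h(s).
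\end{equation}
This applies both to $Z$ and to the $k$-majorant $\Omega=\beta+Z$. By Lemma~\ref{lem:width}, $W\le17\Omega\le34\widehat\Omega$.

\paragraph{Step 1: A bound that ignores the gaps.}
Let $G=U-V\in[0,2]$. We show by backward induction that $G\le68\ell^3\widehat\Omega+2E$ on states. This is immediate at bad states, and at states with $W(s)\ge1$.

At any other state, fix an action and put $g=U(s)-U(s,a)$. If $\gamma>0$, then $g<W(s)$ and $\gamma\le(1-g/W(s))^\eta\le1-\eta g/W(s)$. In all cases, $\gamma g\le\ell^2(1-\gamma)W(s)$. By Lemma~\ref{lem:bracket}(c) and the induction hypothesis,
\[
U(s,a)-r-PV\le\min\{2,e+PG\}\le68\ell^3P\widehat\Omega+2E(s,a).
\]
So $U(s)$ exceeds the quantity~\eqref{eq:mix} by at most
\[
(1+\ell^2)(1-\gamma)W(s)+68\ell^3\gamma P\widehat\Omega+2\gamma E(s,a)\le68\ell^3\widehat\Omega(s)+2E(s),
\]
where we used~\eqref{eq:kill}. This completes the induction, and gives
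\begin{equation}\label{eq:crude}
V^\star-V\le G\le138\ell^3(\beta+Z)\le\Delta+138\ell^3Z .
\end{equation}

\paragraph{Step 2: Actions with a large gap.}
Let $\Ls(s,a)=V^\star(s)-(r+PV)(s,a)$, which lies in $[\gap(s,a),1]$. If $\gamma(s,a)>0$, then $U(s,a)>L(s)$, and so $V^\star(s)\le U(s,a)+W(s)$. Hence
\[
\Ls(s,a)\le W(s)+\min\{1,e\}+PG\le156\ell^3\beta+17Z(s)+139\ell^3Z(s,a).
\]
If $\gap(s,a)\ge\Delta$, the first term on the right is at most $\Ls(s,a)/2$. Since $\gamma Z(s,a)\le Z(s)$, we obtain
\begin{equation}\label{eq:large}
\gamma(s,a)\Ls(s,a)\le312\ell^3Z(s)\qquad\text{whenever }\gap(s,a)\ge\Delta.
\end{equation}

\paragraph{Step 3: The fallback.}
Define $\omega_h(s)=\max\{(\gap_h+P\omega_{h+1})(s,a):\gap_h(s,a)<\Delta\}$, so that $\E_\rho\omega_1=\omega(\Delta)$. At a good state, let $a$ be the fallback action, so that $L(s,a)=L(s)$. Define
\[
\mathcal R_h(s)=\begin{cases}\cl{W_h(s)}&\text{if }W_h(s)\ge\Delta,\\P\mathcal R_{h+1}(s,a)&\text{otherwise},\end{cases}
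\]
and let $\mathcal R=0$ at bad states. We have $\gap(s,a)\le W(s)$ and $V^\star-V^L\le\cl W$. Backward induction therefore gives $V_h^\star-V_h^L\le\omega_h+\mathcal R_h$. With Lemma~\ref{lem:bracket}(b), it also gives $\mathcal R\le\cl W\le X^i$.

We claim that $F(\mathcal R;X)\le34Z$ on states. If $W(s)\ge\Delta$, then $W(s)\le17\beta+17Z(s)$ and $17\beta\le W(s)/2$, so $F\le\mathcal R\le34Z$ at $s$. Otherwise we may assume $\mathcal R(s)>0$. Inequality~\eqref{eq:F3} reads $X^i(s,a)\le\chi^i(s,a)X^i(s)$. Together with Lemma~\ref{lem:bracket}(b), inequality~\eqref{eq:F1} and backward induction, it gives
\[
F(\mathcal R(s);X(s))\le\gamma^k(s,a)F(P\mathcal R;PX)\le34\gamma^k(s,a)PZ\le34Z(s).
\]
This proves the claim. By~\eqref{eq:F2} and $Z\ge1/K$, we conclude that
\begin{equation}\label{eq:fallback}
V_h^\star-V_h^L\le\omega_h+69Z_h .
\end{equation}

\paragraph{Step 4: Combining the bounds.}
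We show by backward induction that $V_h^\star-V_h\le\omega_h+800\ell^3\widehat Z_h$. This is trivial at bad states. At a good state, by~\eqref{eq:mix} and~\eqref{eq:fallback}, it suffices to bound
\[
(1-\gamma)\big(\omega_h(s)+69Z_h(s)\big)+\gamma\Ls_h(s,a)
\]
for each action. If $\gap(s,a)\ge\Delta$, then~\eqref{eq:large} bounds this by $\omega_h(s)+381\ell^3Z_h(s)$, which is enough. If $\gap(s,a)<\Delta$, then
\[
\Ls_h(s,a)=\gap_h(s,a)+P(V^\star-V)\le\omega_h(s)+800\ell^3P\widehat Z_{h+1},
\]
and the bound follows from~\eqref{eq:kill}, because $69Z\le800\ell^2\widehat Z$. Taking expectations under $\rho$ here and in~\eqref{eq:crude} proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Construction.}
Let $j=\min\{\lfloor\log_2A\rfloor,d-5\}$, $q=\lfloor(d-4)/(j+1)\rfloor$ and $\varepsilon=8\Delta/\sqrt v\le1/4$. By a volume argument, the unit ball of $\R^j$ contains $2^j$ points at mutual distance at least $1/2$. Lifting them to a hemisphere gives a set $\mathcal X$ of $2^j$ unit vectors in $\R^{j+1}$ with mutual inner products at most $7/8$. Let $a\mapsto x_a$ map the actions onto $\mathcal X$.

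The states are \emph{wait}, \emph{win}, \emph{lose} and the contexts $1,\dots,q$. As in~\cite{Dom}, the waiting state spreads the difficulty over the steps.
\begin{itemize}
\item An episode starts in \emph{wait} with probability $p$, and in \emph{lose} otherwise.
\item At a step $h\le H-2$, \emph{wait} moves to a uniform context with probability $1/(H-1-h)$, and otherwise stays put. At later steps it moves to \emph{lose}.
\item In context $i$ at step $h$, action $a$ leads to \emph{win} with probability $\frac12+\varepsilon\ip{x_a}{z_{h,i}}$, and to \emph{lose} otherwise. Here $z_{h,i}\in\mathcal X$ is unknown.
\item The states \emph{win} and \emph{lose} are absorbing. The only reward is $\sqrt v$, paid in \emph{win} at step $H$.
\end{itemize}
Each cell $(h,i)$ with $2\le h\le H-1$ is visited with probability $p/(q(H-2))$, whatever the policy.

Give the three special states the first three coordinate vectors as features. In context $i$, let $\sqrt2\,\phi$ have fourth coordinate $1$, and have $x_a$ in the $i$-th of $q$ further blocks of $j+1$ coordinates. For $\|f\|_\infty\le1$, the function $Pf$ is then linear, with $\|\theta\|_2^2\le3+2+q/2\le d$. The reward is linear as well. Only the step taken in a context has nonzero variance, so $\TV\le v/4$. The nonzero gaps equal $\sqrt v\,\varepsilon(1-\ip{x_a}{z_{h,i}})\in[\Delta,16\Delta]$. In particular, every policy has suboptimality at most $16p\Delta$.

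\paragraph{Information about one cell.}
Draw the vectors $z_{h,i}$ independently and uniformly from $\mathcal X$. Fix a cell, write $z$ for its vector, and condition on all the others. Let $N$ be the number of visits to this cell in the first $\tau-1$ episodes.

We use the following bound of Zinkevich~\cite{Zink}. Run projected online gradient descent with step size $\alpha$ on a ball of radius $\varepsilon$, starting at its center. On $N$ convex losses with gradients bounded by $4$, its regret is at most $\varepsilon^2/(2\alpha)+8\alpha N$.

Apply this to the logarithmic loss of the predicted winning probability $\frac12+\ip{x_a}\theta\in[\frac14,\frac34]$ at the visits to the cell. Substituting these predictions for the true probabilities defines a law $\mathbb Q$ of the history that does not depend on $z$. The log-likelihood ratio of the true law to $\mathbb Q$ is exactly the regret against $\theta=\varepsilon z$. Mutual information is at most the average divergence from any fixed law. Optimizing over $\alpha$, the information between $z$ and the history is therefore at most $4\varepsilon\sqrt{\E N}$. This is at most $j/8$ whenever
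\[
\tau-1\le K_0:=\frac{q(H-2)j^2}{1024\,p\,\varepsilon^2}.
\]

\paragraph{Conclusion.}
The path to the cell in episode $\tau$ carries no further information about $z$. Suppose that, given a visit, the algorithm picks $x_a=z$ with probability at least $3/4$. By data processing, the information is then at least the binary divergence $\mathrm{kl}(3/4\,\|\,2^{-j})$. This exceeds $0.13$ for $j=1$, and exceeds $0.51j-0.57$ for all $j$. In either case it is larger than $j/8$, a contradiction.

Each of the first $\min\{K,\lfloor K_0\rfloor+1\}$ episodes thus has expected suboptimality at least $p\Delta/4$. Since $q\ge d/(12j)$, $H-2\ge H/3$ and $j\ge c\min\{\log A,d\}$, we have
\[
p\Delta K_0\ge c\,v\,dH\min\{\log A,d\}/\Delta .
\]
Some realization of the vectors $z_{h,i}$ has at least the average regret, which proves the theorem.\qed

\end{document}
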